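# Learning Model Predictive Control for Finite-State Tasks. An Exponential Worst Case and Two Faster Terminal Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of iterations in which the Learning Model Predictive Controller (LMPC) of Rosolia and Borrelli lowers its cost is studied for deterministic tasks with $n$ states and positive stage costs. For a horizon $2\le N\le n/12$ the worst case is $2^{\Theta(n/N)}$. The lower bound holds on acyclic tasks where the controller meets no ties and eventually reaches the optimum, even when the first trajectory is optimal except for its last input. Recomputing the terminal cost by shortest paths through the stored transitions reduces the worst case to $\Theta((n/N)^2)$. Connecting the stored states through the model, with a variable horizon, reduces it to $\Theta(n/N)$. On some tasks that all three controllers solve, every terminal cost needs $\Omega(n/N)$ iterations. The upper bounds count improvements and do not assert that the final trajectory is optimal.

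## I. INTRODUCTION

Learning Model Predictive Control was introduced by Rosolia and Borrelli [1] for tasks that are repeated from a fixed initial state. The controller plans $N$ steps ahead and must end its plan at a state visited in an earlier iteration. That state is priced at the smallest cost-to-go ever realized from it. In [1] the authors proved that the iteration cost never increases. Assuming convergence, strict convexity and an interior condition, they also gave an optimality theorem for the limit. Their examples settle in fewer than ten iterations.

The scheme has been developed in several directions. In [2] the safe set is replaced by its convex hull. In [3] a constraint qualification is shown to give strict improvement and optimal fixed points for constrained linear quadratic problems. In [4] the scheme is interpreted as rollout and extended to arbitrary state spaces, including finite ones. Related on-line forms of policy iteration are studied in [5], [6], and the sensitivity of LMPC to its early trajectories is addressed in [7]. To our knowledge, this literature contains no worst-case analysis of the number of iterations on finite-state tasks. The immediate upper bound is the number of simple paths, which can be factorial in the number of states.

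Exponential behavior is known for other improvement methods. Label-correcting shortest path algorithms can be exponential under an unfavorable scanning order [8]. Local search can be exponential on valued constraints arranged along a path [9], [10], and every ascent can be exponential at pathwidth three [11]. The idea of arranging a counter along a path comes from such constructions. They do not apply directly to LMPC, which selects for itself the states that it updates, optimizes a whole window exactly, and may return to any earlier trajectory. Lower bounds for policy iteration on deterministic problems [12] do not apply either. On the staged tasks used below, exact policy iteration needs at most one iteration per stage.

Each iteration is a physical execution of the task. Our objective is therefore to determine how far the monotonicity theorem of [1] can be strengthened to a bound on their number. Three results are established for tasks with $n$ states and a horizon $2\le N\le n/12$. Write $\nu=n/N$.

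First, the largest possible number of improving iterations lies between $3^{\nu/7-1}$ and $(1+\nu)e^{\nu}$. The lower bound uses integer costs with $O(\nu+\log N)$ bits. It can also be realized by a scalar integrator with a nonconvex cost, and by a constrained linear system of dimension $O(n)$ with a strictly convex cost.

Second, the exponential is caused by the terminal cost. If the same stored data are priced by a shortest path computation, the worst case is $\Theta(\nu^2)$. On one family of tasks, this controller is optimal at iteration $2$ while the original one needs exponentially many iterations.

Third, a terminal cost that also uses the model has worst case $\Theta(\nu)$. A matching lower bound on the time to reach the optimum holds for every controller that keeps the terminal constraint of [1].

Section II defines the tasks and the three terminal costs. Section III proves the upper bounds and Section IV constructs the matching examples. Sections V and VI discuss computation and scope.

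## II. PROBLEM DEFINITION

Consider the system
$$x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathcal X,\quad u_t\in\mathcal U(x_t), \tag{1}$$
with stage cost $h$, initial state $x_S$ and final state $x_F\ne x_S$.

**Assumption 1.** The set $\mathcal X$ has $n$ elements and each $\mathcal U(x)$ is finite. The only input at $x_F$ keeps the system there at zero cost. Every other stage cost is positive.

The dependence of $\mathcal U$ on $x$ is only notation. In the formulation of [1], a forbidden input is one that leads outside $\mathcal X$.

A *transition* is an admissible pair $(x,u)$, and a *path* is a sequence of consecutive transitions. The least cost of a path from $x_S$ to $x_F$ is $J^*$. For the horizon $N$, let $d(x,z)$ be the least cost of a path from $x$ to $z$ with at least one and at most $N$ steps. If there is no such path, $d(x,z)=+\infty$.

Iteration $j$ starts at $x_0^j=x_S$ and produces states $x_t^j$ and inputs $u_t^j$. Its cost-to-go and its iteration cost are
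$$J_t^j=\sum_{k\ge t}h(x_k^j,u_k^j),\qquad J^j=J_0^j .$$

**Assumption 2.** A trajectory that reaches $x_F$ is given at iteration $0$.

### A. Sampled Safe Set and Terminal Costs

The sampled safe set $\mathcal{SS}^j$ consists of the states of those iterations $0,\dots,j$ that reach $x_F$. These states, and the transitions used in those iterations, are called *stored*. A *stored tail* is the part of one such trajectory from some time onward.

**Definition 1 (terminal costs).** For $x\in\mathcal{SS}^j$:

- The *original cost* $Q^j(x)$ is the least cost of a stored tail starting at $x$.
- The *stitched cost* $\bar Q^j(x)$ is the least cost of a path from $x$ to $x_F$ made of stored transitions.
- The *connected cost* $\hat Q^j(x)$ is the least cost of a path from $x$ to $x_F$ that has no $N$ consecutive states outside $\mathcal{SS}^j$.

All three equal $+\infty$ outside $\mathcal{SS}^j$.

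We have $\hat Q^j\le\bar Q^j\le Q^j$, and each function is non-increasing in $j$.

**Remark 1.** The function $Q^j$ is the one used in [1]. A similar best-return table is used in episodic control [13], and propagating values along stored transitions was proposed in that setting in [14]. The function $\hat Q^j$ follows the roadmap and rewiring ideas of motion planning [15]. We claim the bounds for these rules, not the ideas behind them.

### B. Improving Iterations

**Definition 2.** Iteration $j\ge1$ is *improving* if $J^j<J^{j-1}$. For $P\in\{Q,\bar Q,\hat Q\}$, let $I_P(n,N)$ be the largest number of improving iterations of the controller of Section III-A with terminal cost $P$. The maximum is over all tasks with at most $n$ states, all first trajectories and all ways of resolving ties.

## III. ITERATION BOUNDS

Assumptions 1 and 2 hold throughout this section.

### A. LMPC Formulation

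Fix $P\in\{Q,\bar Q,\hat Q\}$. At iteration $j$, a *plan* from $x$ is a path with between $1$ and $N$ steps that ends in $\mathcal{SS}^{j-1}$. Its value is its cost plus $P^{j-1}$ at its end point. The optimal value is
$$V^j(x)=\min_z\big[d(x,z)+P^{j-1}(z)\big]. \tag{2}$$
At each time the controller applies the first input of an optimal plan.

**Remark 2.** For $P=Q$ or $P=\bar Q$, every stored state $z$ has a stored transition $(z,u)$ with $P^{j-1}(z)\ge h(z,u)+P^{j-1}(f(z,u))$. A short plan can thus be prolonged to exactly $N$ steps without raising its value. Requiring exactly $N$ steps therefore gives the same optimal first inputs, and for $P=Q$ the controller is that of [1]. The variable horizon, a standard device [16], is needed only for $\hat Q$.

The next lemma is the argument of [1, Theorems 1 and 2], written for all three costs.

**Lemma 1.** Every iteration $j\ge1$ is feasible and first reaches $x_F$ at a finite time $T_j$. The states $x_0^j,\dots,x_{T_j}^j$ are distinct. Moreover,
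$$J_t^j\le d(x_t^j,z)+P^{j-1}(z)\quad\text{for all }t\text{ and }z, \tag{3}$$
$$J^j\le P^{j-1}(x_S)\le J^{j-1}. \tag{4}$$

**Proof:** We use induction on $j$. From a stored state $z$, follow a path attaining $P^{j-1}(z)$ up to its next stored state. This takes at most $N$ steps, and the rest of the path is of the same type in Definition 1. Hence $V^j\le P^{j-1}$, and in particular $V^j(x_S)\le P^{j-1}(x_S)\le J^{j-1}$.

If the optimal plan at $x_t^j$ has two or more steps, its remainder is a plan at $x_{t+1}^j$. If it has one step, we use $V^j\le P^{j-1}$. In both cases
$$V^j(x_t^j)\ge h(x_t^j,u_t^j)+V^j(x_{t+1}^j). \tag{5}$$
So $V^j$ stays finite and decreases strictly until $x_F$ is reached, and no state is repeated before then. Summing (5) gives $J_t^j\le V^j(x_t^j)$, which yields (3) and (4). ∎

**Remark 3.** Suppose ties are resolved in favor of repeating the previous iteration. If $J^j=J^{j-1}$, then (5) forces $V^j(x_t^j)=J_t^j$ for all $t$. By induction on $t$, the input $u_t^{j-1}$ is optimal and is applied. The data do not change, and all later iterations are identical. Under this rule, the number of improving iterations equals the number of iterations needed to reach steady state.

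### B. The original terminal cost

A set $S\subseteq\mathcal X\setminus\{x_S,x_F\}$ is a *checkpoint set* of iteration $j\ge1$ if
$$S=\{x^j_{t_1},\dots,x^j_{t_k}\},\qquad 0=t_0<t_1<\dots<t_{k+1}=T_j,\qquad t_{i+1}-t_i\le N\ \text{ for all } i.$$
The set does not record the order of its elements. This is what removes the factorial from the count.

**Lemma 2.** Let $P=Q$. A set with $k$ elements is a checkpoint set of at most $k+1$ improving iterations.

**Proof:** Suppose $S$ is a checkpoint set of the improving iterations $j_1<\dots<j_{k+2}$. List its elements as $z_1,\dots,z_k$ in the order in which iteration $j_{k+2}$ visits them, and put $z_0=x_S$, $z_{k+1}=x_F$. Define
$$D_i=\sum_{l=i}^{k}d(z_l,z_{l+1}),\qquad D_{k+1}=0.$$
Consecutive checkpoints are at most $N$ steps apart, so $J^{j_{k+2}}\ge D_0$.

As in the path relaxation argument for shortest paths [17], we show that
$$Q^{j_r}(z_{k+1-r})\le D_{k+1-r},\qquad r=0,\dots,k+1,$$
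where $j_0=0$. For $r=0$ both sides vanish. For $r\ge1$, put $i=k+1-r$. Iteration $j_r$ visits $z_i$ at some time $t$, whatever its own ordering of $S$. By (3) and $Q^{j_r-1}\le Q^{j_{r-1}}$,
$$Q^{j_r}(z_i)\le J_t^{j_r}\le d(z_i,z_{i+1})+Q^{j_{r-1}}(z_{i+1})\le D_i .$$
For $r=k+1$ we have $t=0$, so $J^{j_{k+1}}\le D_0\le J^{j_{k+2}}$. By (4), this contradicts the assumption that $j_{k+2}$ is improving. ∎

**Theorem 1.** For all $N\ge1$,
$$I_Q(n,N)\le(1+n/N)\,e^{n/N}.$$

**Proof:** Give each set $S$ the weight $N^{-|S|}$. The states of a trajectory are distinct, so the total weight of its checkpoint sets depends only on its duration $T$. Call this weight $W_T$.

For $1\le T\le N$ the empty set is a checkpoint set, so $W_T\ge1$. For $T>N$, sorting the sets by the time of the last checkpoint gives
$$W_T=\frac1N\sum_{g=1}^N W_{T-g}.$$
Hence $W_T\ge1$ for all $T\ge1$.

Sum these weights over the improving iterations and apply Lemma 2. The number of such iterations is at most
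$$\sum_{k=0}^{n-2}\binom{n-2}{k}\frac{k+1}{N^k}=\Big(1+\frac{n-2}{N+1}\Big)\Big(1+\frac1N\Big)^{n-2}\le\Big(1+\frac nN\Big)e^{n/N}.$$
∎

### C. The stitched and connected terminal costs

By (4), every improving iteration $j\ge2$ satisfies
$$J^j<J^{j-1}\le P^{j-2}(x_S). \tag{6}$$
Both proofs below measure what must have been learned in iterations $j-1$ and $j$ for (6) to hold.

**Theorem 2.** For all $N\ge1$,
$$I_{\bar Q}(n,N)\le1+4(1+n/N)^2.$$

**Proof:** Call a pair $(x,z)$ *closed after iteration $i$* if the transitions stored by then contain a path from $x$ to $z$ of cost at most $d(x,z)$. A closed pair remains closed.

Fix an improving iteration $j\ge2$, and drop the index $j$ from $x_t^j$, $J_t^j$ and $T_j$. Mark a time $t\in[0,T]$ if $J_t<\bar Q^{j-2}(x_t)$. Time $0$ is marked by (6), and time $T$ is unmarked.

Let $s$ be marked and $r$ unmarked, with $1\le r-s\le N$. By (3),
$$J_s\le d(x_s,x_r)+\bar Q^{j-2}(x_r)\le d(x_s,x_r)+J_r\le J_s .$$
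The segment from $x_s$ to $x_r$ therefore costs exactly $d(x_s,x_r)$, and this pair is closed after iteration $j$. It was not closed after iteration $j-2$. Otherwise
$$\bar Q^{j-2}(x_s)\le d(x_s,x_r)+\bar Q^{j-2}(x_r)\le J_s,$$
and $s$ would be unmarked.

To count these pairs, regard all negative times as marked copies of time $0$, and all times after $T$ as unmarked copies of time $T$. For each $g\in\{1,\dots,N\}$, every residue class modulo $g$ contains a marked $s$ with $s+g$ unmarked. This gives at least $N(N+1)/2$ pairs of times.

Put $\mu(x_S)=\mu(x_F)=N$ and $\mu(x)=1$ for all other states. A pair of states $(x,z)$ arises from at most $\mu(x)\mu(z)$ of these pairs of times, and we take this product as its weight. Thus pairs of total weight at least $N(N+1)/2$ become closed in iteration $j-1$ or $j$.

All these pairs have $x\ne x_F$ and $z\ne x_S$, and such pairs have total weight $(n-2+N)^2$. Each is counted for at most two values of $j$. Including $j=1$, the number of improving iterations is at most
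$$1+\frac{4(n-2+N)^2}{N(N+1)}\le 1+4\Big(1+\frac nN\Big)^2.$$
∎

**Theorem 3.** For all $N\ge1$,
$$I_{\hat Q}(n,N)\le1+2n/N.$$

**Proof:** By (6) and Definition 1, an improving iteration $j\ge2$ contains $N$ consecutive states outside $\mathcal{SS}^{j-2}$. They are distinct, and each is first stored in iteration $j-1$ or $j$. Every state is counted for at most two values of $j$. ∎

## IV. EXAMPLES

### A. A counter

Fix integers $N\ge2$, $w\ge2$, $K\ge1$, and put $q=2w+1$, $L=KN$. The task $\mathcal C(N,w,K)$ has the states
$$x_S,\qquad (t,a)\ \text{ for }1\le t\le L,\ a\in\mathbb Z_q,\qquad (L+1,0),\qquad x_F .$$
We call $t$ the *stage* and $a$ the *residue*. There are $n=qKN+3$ states.

From $x_S$ any state $(1,a)$ can be reached at cost $1$. From $(L+1,0)$ the system moves to $x_F$ at cost $1$. For $1\le t\le L$, define
$$(\rho_t,\bar u_t)=\begin{cases}(w,w)&t\equiv0\pmod N,\\(1,1)&t\equiv-1\pmod N,\\(1,0)&\text{otherwise.}\end{cases}$$
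An input $u\in\{0,\dots,\bar u_t\}$ moves $(t,a)$ to $(t+1,b)$, where
$$a\equiv\rho_tb+u\pmod q. \tag{7}$$
This determines $b$, since $\rho_t$ is invertible modulo $q$. At $t=L$ the input is admissible only if $b=0$. The stage cost is
$$1+c_t(\bar u_t-u),\qquad c_1=1,\quad c_{t+1}=\rho_tc_t+1. \tag{8}$$

Call a path *complete* if it ends in $x_F$. The *levels* of a complete path are the integers
$$A_{L+1}=0,\qquad A_s=\rho_sA_{s+1}+u_s . \tag{9}$$
By (7), the residue at stage $s$ is $A_s \bmod q$. Conversely, any inputs $0\le u_s\le\bar u_s$ define a complete path through (9).

Let $B_s$ be the levels obtained with $u_s=\bar u_s$ for all $s$. These are the largest possible levels. They describe the unique optimal trajectory, whose cost is $J^*=L+2$. From (9),
$$M:=B_1=(w+1)\frac{w^K-1}{w-1},\qquad B_1=\dots=B_{N-1}=B_N+1. \tag{10}$$
For $0\le j\le M$, let $\pi^j$ be the trajectory with levels
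$$A_1^j=j,\qquad A_{s+1}^j=\min\{\lfloor A_s^j/\rho_s\rfloor,\;B_{s+1}\}. \tag{11}$$

**Lemma 3.**

(a) Suppose two different complete paths start at the same state, and the levels of the first are at least those of the second at every stage. Then the first is strictly cheaper.

(b) Each $\pi^j$ is admissible. For $j\ge1$ the difference $A_s^j-A_s^{j-1}$ is $0$ or $1$. Once it is $0$, it is $0$ at all later stages.

(c) If a complete path has $A_t\le A_t^j$, then $A_s\le A_s^j$ for all $s\ge t$.

**Proof:** By (9), $\bar u_s-u_s=(B_s-A_s)-\rho_s(B_{s+1}-A_{s+1})$. Substituting in (8), a complete path from stage $t$ costs
$$L+2-t+c_t(B_t-A_t)+\sum_{s=t+1}^{L}(B_s-A_s). \tag{12}$$
A path from $x_S$ costs one more than its part from stage $1$. This proves (a).

For (b), note that $A_s^j\le B_s$, and that the input $A_s^j-\rho_sA_{s+1}^j$ is nonnegative. If the first term attains the minimum in (11), this input is at most $\rho_s-1\le\bar u_s$. Otherwise it is at most $B_s-\rho_sB_{s+1}=\bar u_s$. The remaining claims hold because the map in (11) is nondecreasing with increments at most $1$.

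Finally, every complete path satisfies $A_{s+1}\le\min\{\lfloor A_s/\rho_s\rfloor,B_{s+1}\}$, which gives (c). ∎

**Theorem 4.** Run the LMPC with terminal cost $Q$ on $\mathcal C(N,w,K)$, starting from $\pi^0$. In each iteration $1\le j\le M$ the optimal $N$-step plan is unique at every time, and the closed-loop trajectory is $\pi^j$. All these iterations are improving, and
$$J^j-J^*\ge M-j,\qquad J^M=J^*.$$

**Proof:** Assume that the stored trajectories are $\pi^0,\dots,\pi^{j-1}$. At time $t\le L$, put $e=\min\{t+N,L+1\}$. A *candidate* is a complete path from the current state whose part from stage $e$ onward is a stored tail. By Remark 2, the controller minimizes the cost over the candidates. By Lemma 3(b), every candidate satisfies
$$A_s\le A_s^{j-1}\qquad(s\ge e). \tag{13}$$
At each time we exhibit a candidate whose levels dominate those of all the others. By Lemma 3(a), it is the unique optimum.

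*Time $0$.* By (9) and (13), a candidate has
$$A_1=\dots=A_{N-1}\le A_N+1\le A_N^{j-1}+1=j,$$
where the last equality uses $j-1\le B_N$. Take the path with level $j$ at stages $1,\dots,N-1$ and the levels of $\pi^{j-1}$ afterwards. It is a candidate and attains all the bounds. So the controller moves to the first state of $\pi^j$.

*Time $1\le t\le L$.* Suppose the current residue is $A_t^j\bmod q$. For any candidate, put $\Delta_s=A_s-A_s^j$. By (13) and (9),
$$\Delta_e\le0,\qquad \Delta_s\le\rho_s\Delta_{s+1}+\bar u_s .$$
The stages $t,\dots,e-1$ include at most one of type $(w,w)$ and at most one of type $(1,1)$. In either order, these give $\Delta_t\le2w<q$. Since $\Delta_t\equiv0\pmod q$, it follows that $\Delta_t\le0$. Lemma 3(c) now gives
$$A_s\le A_s^j\qquad(s\ge t). \tag{14}$$

If $A_e^j=A_e^{j-1}$, the remainder of $\pi^j$ is itself a candidate. It dominates by (14).

Otherwise $e=t+N\le L$, and $A_s^j=A_s^{j-1}+1$ for all $s\le e$. Exactly two of the stages $t,\dots,e-1$ have $\bar u_s>0$. Let $r$ be the later one, so that $r\ge t+1$ and $\bar u_r=\rho_r$. Consider the levels
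$$C_s=\begin{cases}A_s^j&t\le s\le r,\\A_s^{j-1}&s>r.\end{cases}$$
Only the input at stage $r$ needs checking. It exceeds the input of $\pi^{j-1}$ by one. Since $A_{r+1}^{j-1}<A_{r+1}^j\le B_{r+1}$, the minimum in (11) for $\pi^{j-1}$ is attained by the floor. The input of $\pi^{j-1}$ is therefore at most $\rho_r-1$, and $C$ is a candidate.

The candidate $C$ dominates for $s\le r$ by (14), and for $s\ge e$ by (13). For $r<s<e$, every path has $A_s=A_e$, so (13) applies again. Since $r\ge t+1$, the first step of $C$ is that of $\pi^j$.

The last transition is forced, so iteration $j$ follows $\pi^j$. By (12),
$$J^j-J^*=\sum_{s=1}^L(B_s-A_s^j).$$
The first term is $M-j$. The others are nonnegative and non-increasing in $j$, and they vanish at $j=M$. ∎

Table I shows a small case. At $j=5$ the trajectory returns to the states $(1,0)$ and $(2,0)$, whose terminal costs still date from iteration $0$. This reuse of states with outdated costs is what allows a short task to count for so long. With $N=4$, $w=3$ and $K=20$, the task has $563$ states and lasts $82$ steps, yet $M=6{,}973{,}568{,}800$.

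**TABLE I.** The run on $\mathcal C(2,2,2)$. Residues are the levels modulo $5$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $A_1^j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| $A_2^j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 8 |
| $A_3^j$ | 0 | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 3 | 3 |
| $A_4^j$ | 0 | 0 | 1 | 1 | 2 | 2 | 2 | 2 | 2 | 2 |
| $J^j$ | 28 | 26 | 22 | 20 | 16 | 14 | 11 | 9 | 7 | 6 |

**Remark 4.** The long run does not require finely tuned costs, because its proof uses them only through Lemma 3(a). Fix $\kappa\ge1$ and $\beta>\kappa(L+1)$. Replace (8) by $\beta^{(w+1)t-u}$, and multiply each transition cost by its own arbitrary factor in $[1,\kappa]$. The two paths in Lemma 3(a) coincide after the last stage at which their levels differ. At that stage the lower path uses a smaller input, whose cost alone exceeds all costs of the higher path up to and including that stage. So Lemma 3(a) still holds, and the run is still $\pi^0,\dots,\pi^M$.

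### B. A first trajectory with one wrong input

**Theorem 5.** Transitions can be added to $\mathcal C(N,w,K)$, without adding states or cycles, so that the following holds. There is a first trajectory that differs from the optimal one only in its last input before $x_F$. From it, the LMPC with terminal cost $Q$ meets no ties and first reaches $J^*$ at iteration $M+1$. With terminal cost $\bar Q$, it reaches $J^*$ at iteration $2$.

**Proof:** Let $G$ be the cost of $\pi^0$, and put $E_s=(L+1-s)G+1$. For $1\le s\le L$, add an *exit* from $(s,0)$ to $x_F$ with cost $E_s$. Regard the original last transition as the exit of stage $L+1$. Also add a second transition from $(L+1,0)$ to $x_F$, with cost $H=(L+2)G$. The first trajectory follows $\pi^M$ but ends with this expensive transition.

We claim that iteration $1$ follows $\pi^0$. Suppose it has done so up to time $t$, and put $e=\min\{t+N-1,L+1\}$. Following $\pi^0$ to stage $e$ and then exiting has value less than $G+E_e$. An earlier exit costs at least $G+E_e$. A plan without an exit has value at least $H$, which is larger still.

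It remains to compare routes to $(e,0)$. For $t=0$ there is only one. For $t\ge1$, apply (9) backward from level $0$ at stage $e$. The level at stage $t$ lies in $[0,2w]$ and is divisible by $q$. It is therefore $0$, and all inputs on the route are $0$. Since $e>t$ whenever $t\le L$, the controller keeps postponing its exit and follows $\pi^0$.

Hence $J^1=G$. By the proof of Lemma 1, all later optimal plans have value at most $G$. The added transitions and the nonzero tails of iteration $0$ each cost more than $G$, so they play no further role when $P=Q$. By Theorem 4, iteration $j+1$ follows $\pi^j$.

With $P=\bar Q$, iteration $1$ is the same because $\bar Q^0=Q^0$. After it, every transition of $\pi^M$ is stored. Thus $\bar Q^1(x_S)=J^*$, and (4) gives $J^2=J^*$. ∎

### C. Short counters and the worst case

**Theorem 6.** Let the first trajectory be $\pi^0$.

(a) On $\mathcal C(N,w,2)$, the controller with terminal cost $\bar Q$ has $(w+1)^2$ improving iterations.

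(b) On $\mathcal C(N,w,1)$, each of the three controllers has $w+1$ improving iterations and reaches $J^*$ at iteration $w+1$.

(c) On $\mathcal C(N,w,1)$, consider any controller whose first input in each iteration $j$ begins a path of at most $N$ steps into $\mathcal{SS}^{j-1}$. It cannot reach $J^*$ before iteration $w+1$.

**Proof:** At the stages $s>L-N$, all levels are at most $w+1<q$, so the state determines the level. By Lemma 3(a) and (c), the tail of any $\pi^i$ from such a stage is an optimal path to $x_F$.

For $K=1$ this covers every stage. While the stored trajectories are among the $\pi^i$, the three terminal costs therefore agree away from $x_S$. No plan ends at $x_S$, so (b) follows from Theorem 4.

For (a), suppose the stored trajectories are $\pi^0,\dots,\pi^j$ with $j<M$. They all use input $0$ at stages $1,\dots,N-1$. A path of stored transitions from $(s,a)$, with $s\le N$, therefore keeps residue $a$ up to stage $N$. It then takes a transition of some $\pi^i$. This $\pi^i$ also passes through $(s,a),\dots,(N,a)$, and its tail from stage $N+1$ is optimal. So the path costs at least as much as a stored tail. Hence $\bar Q^j=Q^j$ away from $x_S$, and Theorem 4 applies with $M=(w+1)^2$.

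For (c), suppose all stored trajectories have $A_1\le j-1$. Extend the initial plan of iteration $j$ by a stored tail. The resulting path has $A_N\le j-1$, and hence $A_1\le j$. The state at stage $1$ determines the level, so iteration $j$ also has $A_1\le j$ if it reaches $x_F$. The optimal trajectory has $A_1=w+1$. ∎

**Corollary 1.** Let $N\ge2$ and $\nu=n/N\ge12$. Then
$$3^{\nu/7-1}\le I_Q(n,N)\le(1+\nu)e^{\nu},$$
$$(\nu/4-1)^2\le I_{\bar Q}(n,N)\le1+4(1+\nu)^2,$$
$$\nu/2-2\le I_{\hat Q}(n,N)\le1+2\nu .$$

**Proof:** The upper bounds are Theorems 1–3.

For the first lower bound, take $w=3$ and $K=\lfloor(n-3)/(7N)\rfloor\ge1$. Then $M=2(3^K-1)\ge\frac43\,3^K$ and $K>\nu/7-1-3/14$. Since $3^{3/14}<4/3$, Theorem 4 gives the bound.

For the other two, take $K=2$ or $K=1$, and the largest $w$ with $(2w+1)KN+3\le n$. Then $w\ge2$ and $w+1>(n-3)/(2KN)-1/2$. Now apply Theorem 6. ∎

The same arguments describe tasks that have a clock.

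**Corollary 2.** Let $N\ge2$, $K\ge1$ and $q\ge5$. Consider tasks whose states other than $x_F$ are divided into stages $0,\dots,KN+1$, with at most $q$ states per stage and $x_S$ at stage $0$. Suppose each transition leads to the next stage or to $x_F$. With terminal cost $Q$, the largest number of improving iterations on such tasks lies between $\lfloor(q-1)/2\rfloor^K$ and $2(K+1)q^K$.

**Proof:** The lower bound is Theorem 4 with $w=\lfloor(q-1)/2\rfloor$. For the upper bound, the states visited at the times $N,2N,\dots$ before $T_j$ form a checkpoint set. There are at most $q^k$ such sets of each size $k\le K$. Lemma 2 gives the bound $\sum_{k\le K}(k+1)q^k\le2(K+1)q^K$. ∎

Thus, up to a factor of about two per window, the LMPC can need as many iterations as an enumeration of all choices of every $N$-th state.

### D. Systems with continuous states

**Corollary 3.** Let $n$ be the number of states of $\mathcal C(N,w,K)$. The costs $J^0,\dots,J^M=J^*$ of Theorem 4 are also produced by the LMPC of [1], with horizon $N$, on each of the following problems. Both have optimal value $J^*$.

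(a) The unconstrained scalar integrator $x_{t+1}=x_t+u_t$, with a suitable continuous, piecewise linear, positive definite stage cost. This cost is not convex.

(b) A suitable linear system of dimension $2(n-1)$, with polyhedral constraints and a strictly convex, positive definite stage cost. Here the convex safe set and barycentric terminal cost of [2] give the same run.

The proof is in the Appendix.

## V. PRACTICAL CONSIDERATIONS

### A. Computation

The function $\bar Q^j$ is obtained by one run of Dijkstra's algorithm on the stored transitions. This needs no evaluation of the model and leaves the size of the on-line problem unchanged. The function $\hat Q^j$ is obtained by a shortest path computation on $\mathcal{SS}^j$ with weights $d(x,z)$. These weights come from fixed-end-point problems of the kind solved in [1, Algorithm 1].

The computational devices of [1, Section V-A] do not shorten the long run. Convexifying the safe set is covered by Corollary 3(b), and the pruning rule there preserves the optimal plan. Discarding old data does not help either, provided the latest trajectory is kept. Indeed, every optimal candidate in the proof of Theorem 4 ends with a tail of that trajectory.

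### B. Scope

The upper bounds do not imply convergence to $J^*$, and the three controllers may stop at different trajectories. By (3), their steady states share one property: each segment of at most $N$ steps is cheapest among the paths of at most $N$ steps with the same end points.

The upper bounds also require finitely many states. If the stored trajectories do not revisit states and meet only at $x_S$ and $x_F$, then $\bar Q=Q$. Stitching is therefore mainly relevant to lattice and other discrete models.

An exponential run requires a wide range of costs. With integer costs there are at most $J^0-J^*$ improving iterations. In particular, the exponential lower bound does not extend to minimum time tasks with unit stage costs.

## VI. CONCLUSIONS

For finite deterministic tasks with positive costs and $2\le N\le n/12$, the LMPC of [1] has $2^{\Theta(n/N)}$ improving iterations in the worst case. Pricing the same data by shortest paths lowers this to $\Theta((n/N)^2)$. Connecting stored states through the model lowers it to $\Theta(n/N)$, which is the order that the sampled terminal constraint itself can force. The exact base of the exponential is not determined here. Our bounds place it between $3^{1/7}$ and $e$.

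## VII. APPENDIX

We prove Corollary 3. In each part the counter is embedded with its costs unchanged. We then show that the unique optimal plan of the finite task remains the unique optimal plan. Induction on time and iteration gives the same run.

*Part (a).* Label the states by distinct integers, with $x_F=0$. Let $c(p,p')$ be the cost of the transition from $p$ to $p'$, including $c(0,0)=0$. Choose $\Lambda>J^0$ and define
$$h(x,u)=\min_{(p,p')}\Big[c(p,p')+\Lambda\big(|x-p|+|x+u-p'|\big)\Big],$$
where the minimum is over the transitions. This function is continuous, piecewise linear and zero only at $(0,0)$. It equals $c$ on the transitions, since all their costs are below $\Lambda$.

Consider a real plan $y_0,\dots,y_N$ from a label to a stored label, with value at most $J^0$. Let $(p_k,p_k')$ attain the minimum at step $k$. The penalty terms sum to at least
$$\Lambda\Big(|y_0-p_0|+\sum_{k=0}^{N-2}|p_k'-p_{k+1}|+|y_N-p'_{N-1}|\Big).$$
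The bracket is an integer and $\Lambda>J^0$, so it is zero. The selected transitions therefore form a plan of the finite task with the same end points. The real plan costs $2\Lambda\sum_{k=1}^{N-1}|y_k-p_k|$ more than that plan, so the optimal plans coincide. The same argument for an infinite trajectory shows that the optimal value is $J^*$.

*Part (b).* Let $\mathcal E$ be the set of transitions other than the loop at $x_F$. For $\tau\in\mathcal E$, write $\tau^-$, $\tau^+$ and $c_\tau$ for its origin, destination and cost. Represent each state $p\ne x_F$ by a unit vector $\mathbf 1_p\in\mathbb R^{n-1}$, and put $\mathbf 1_{x_F}=0$. Consider
$$y_{t+1}=\sum_{\tau\in\mathcal E} u_{t,\tau}\mathbf 1_{\tau^+},\qquad z_{t+1}=y_t-\sum_{\tau\in\mathcal E} u_{t,\tau}\mathbf 1_{\tau^-},$$
with constraints $u_t\ge0$ and $z_t=0$. For $\varepsilon=1/(5(L+2))$, let
$$h(y,z,u)=\sum_{\tau\in\mathcal E}(c_\tau-2\varepsilon)|u_\tau|+\varepsilon\big(\|y\|_2^2+\|z\|_2^2+\|u\|_2^2\big).$$
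This cost is strictly convex and positive definite. It equals $c_\tau$ on the embedded transition $\tau$.

The constraint $z_t=0$ expresses conservation of flow. Every feasible plan from a unit vector is therefore a convex combination of paths of the finite task. The vectors $\mathbf 1_p$ are affinely independent. Hence, for either safe set, all these paths end at stored states, and the terminal cost is the same combination of their values of $Q$.

Let the optimal finite plan have value $v$ and weight $1-\theta$ in the combination. Every other finite plan has value at least $v+1$, since the costs are integers. The value of the combination is thus at least
$$v+\theta-\varepsilon\sum_k\Big[\big(\|y_k\|_1-\|y_k\|_2^2\big)+\big(\|u_k\|_1-\|u_k\|_2^2\big)\Big],$$
where we used $\|y_k\|_1=\|u_k\|_1$.

Each of these vectors is nonnegative with total mass at most $1$. It either has an entry of at least $1-\theta$, or has total mass at most $\theta$. Each difference in parentheses is therefore at most $2\theta$. At most $L+2$ steps carry flow, so the value is at least $v+\theta/5$, and an optimal plan has $\theta=0$. The same estimate for whole trajectories shows that the optimal value is $J^*$. ∎
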